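# Fitting Queues to System Times by Maximum Likelihood: The Limits of Compensating for Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng et al. (2020) suggest that a misspecified queueing model may predict better if it is fitted to consecutive system times by maximum likelihood. We determine limits to this idea in steady state. Take any stable GI/GI/1 queue whose input densities are bounded, continuous, and positive and have all moments. We construct queues with stationary ergodic inputs and the same input marginals for which the given queue is the exact and unique maximizer of the limiting output likelihood, among all GI/GI/1 models with a service-time density. They can be chosen so that the expectation of any prescribed nonconstant, polynomially bounded function of the system time is mispredicted, or so that the true mean is infinite. In contrast, if the likelihood is maximized over all joint densities of a customer's interarrival and service times, then a maximizer that is everywhere positive reproduces the whole steady-state distribution. We also show that an M/M/1 model fitted to an M/D/1 queue with unit service times and load $\rho\le0.1$ predicts a mean system time of at least $(\rho/4)e^{2/\rho}$.

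## 1. Introduction

A stochastic model can be calibrated to observations of its inputs or of its outputs. Peng et al. (2020) make the second route computable by estimating the output likelihood and its gradient through simulation. One of their motivations is misspecification: the output maximum likelihood estimator (MLE) minimizes a divergence between the model's output and the real output, so it may offset errors in the model. Their evidence is a renewal queue fitted to the system times of a queue with dependent arrivals. The average system time of the first 10 customers is 4.3 in the true queue, 4.8 after output fitting, and 2.5 after input fitting.

That experiment fits a single parameter. One might hope that a richer family would turn the observation into a guarantee, at least for one performance measure and for mild dependence. This paper shows that, in steady state, even the fully nonparametric GI/GI/1 family gives no such guarantee for any expectation of polynomial growth. Arbitrarily close to a given renewal queue, there are queues with dependent inputs that change the chosen expectation and do not move the fitted model at all.

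The limit of a misspecified MLE is described by White (1982), by Ogata (1980) and Greenwood and Wefelmeyer (1998) for Markov models, and by Douc and Moulines (2012) for hidden Markov models. Xia and Tong (2011) argue that one-step fitting can miss long-run features of a time series. For queues, likelihood inference from waiting times is studied by Basawa et al. (1996); see Asanjarani et al. (2021) for a survey. Whitt (1981) chooses a renewal approximation through its effect on a queue, and Goeva et al. (2019) calibrate input distributions nonparametrically from output data. Ghasemloo et al. (2026) show that a correct output marginal can conceal wrong inputs, which is the reverse of our phenomenon.

It is also well known that dependence alone can change congestion drastically (Livny et al. 1993, Resnick and Samorodnitsky 1997, Lam 2018). Those results explain why *input* fitting fails, and output fitting is proposed as a remedy. To defeat the remedy, the dependence must be orthogonal to every score of an infinite-dimensional output model and must still affect performance. We know of no earlier construction of this kind.

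The paper makes three contributions, the first two under the conditions stated in the abstract.

- Without changing the nonparametric output fit, any finite set of polynomially bounded performance measures, linearly independent modulo constants, can be moved by any sufficiently small vector (Theorem 1).
- Without changing that fit, a fixed fraction of customers can be given arbitrarily long system times, and the true mean can be made infinite (Theorem 2).
- If the model may use any joint density for a customer's interarrival and service times, an everywhere positive maximizer is exact in steady state (Theorem 3).

Section 2 sets up the problem. Section 3 proves the three theorems, Section 4 treats specific models, and Section 5 concludes.

## 2. Problem Formulation

Customer $t$ arrives $A_t$ time units after the previous customer and needs $B_t$ units of service. The system times satisfy
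$$Z_t=(Z_{t-1}-A_t)^++B_t. \tag{1}$$
The *true queue* has a stationary ergodic input sequence $(A_t,B_t)$ with $E_*B_t<E_*A_t$, where $E_*$ and $P_*$ refer to its law. The data are the unique stationary solution of (1) (Loynes 1962).

A *candidate* is a GI/GI/1 model with independent generic inputs $\tilde A,\tilde B\ge0$, where $\tilde B$ has a density. It need not be stable. If $\tilde p(y|z)$ denotes the density of $(z-\tilde A)^++\tilde B$, the output log-likelihood is
$$L_T(\tilde p)=\sum_{t=1}^T\log\tilde p(Z_t|Z_{t-1}).$$

Fix a stable candidate with positive input densities $f_A,f_B$, and call it the *reference model*. Write $A,B$ for its generic inputs, $p$ for its transition density, and $\pi$ for its stationary density. By the ergodic theorem, $T^{-1}(L_T(\tilde p)-L_T(p))$ converges almost surely to
$$\ell(\tilde p)=E_*\log\frac{\tilde p(Z_1|Z_0)}{p(Z_1|Z_0)}$$
whenever this expectation exists. *Output fitting* maximizes $\ell$. *Input fitting* uses the GI/GI/1 model with the true input marginals.

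The distance $H$ from a candidate to the reference model is defined by
$$H^2=\iint\pi(z)\Big(\sqrt{\tilde p(y|z)}-\sqrt{p(y|z)}\Big)^2dy\,dz.$$
It vanishes only at the reference model. Indeed, if $H=0$, letting $z\downarrow0$ shows that $\tilde B$ has the law of $B$. Dividing Laplace transforms then identifies the law of $(z-\tilde A)^+$ for almost every $z$, and hence that of $\tilde A$.

**Definition 1.** A true queue is a *twin* of the reference model if

(a) $A_t$ and $B_t$ have marginal densities $f_A$ and $f_B$, and

(b) $\ell(\tilde p)\le-H^2/4$ for every candidate.

For a twin, input fitting returns the reference model. So does output fitting over any family of candidates that contains the reference model, however large. We ask how much the steady-state law of a twin can differ from $\pi$.

## 3. Theoretical Development

### 3.1. Construction of Twins

The reference model is assumed to satisfy two conditions.

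**Condition A.1.** *The densities $f_A$ and $f_B$ are bounded, continuous, and positive on $(0,\infty)$.*

**Condition A.2.** *All moments of $A$ and $B$ are finite, and $EB<EA$.*

**Remark 1.** Stable queues with exponential, Erlang, hyperexponential, or lognormal inputs qualify. No differentiability is required.

Below, $C$ and $c$ are positive constants that never depend on the candidate. Let $F_A$ be the distribution function of $A$ and $\bar F_A=1-F_A$. Separating customers who wait from those who do not gives
$$p(y|z)=\bar F_A(z)f_B(y)+p_\circ(y|z),\qquad p_\circ(y|z)=\int_0^{y\wedge z}f_A(z-w)f_B(y-w)\,dw.$$
Let $P$ and $K$ be the kernels with densities $p$ and $p_\circ$. They act on densities from the right and on functions from the left. If $\pi_0>0$ is the stationary probability of not waiting, the usual regenerative formula reads
$$\pi=\pi_0\sum_{n\ge0}f_BK^n,\qquad\text{so that}\qquad \omega:=f_B+f_BK\le C\pi. \tag{2}$$
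Condition A.1 gives $0<p\le C$ and
$$p_\circ(y|z)\ge c\qquad\text{for } y,z\ge1,\ |y-z|\le1. \tag{3}$$

We look for twins in which $(Z_0,Z_1)$ has density $q(z,y)p(y|z)$. Call a function $q$ *balanced* if the signed measure $qp$ has equal marginals, and call $\iint qp$ its *mass*. Define
$$\Gamma q(a,b)=\int_0^\infty q\big(z,(z-a)^++b\big)dz=\int_0^aq(z,b)\,dz+\int_0^\infty q(a+x,b+x)\,dx. \tag{4}$$
If $q\ge0$, or if $\sup_y|q(z,y)|$ has an integrable bound, then $\iint q\tilde p=E\,\Gamma q(\tilde A,\tilde B)$.

Let $\mathcal Z$ be the set of functions $\zeta$ that have a Lipschitz derivative, vanish near $0$, and are constant near $\infty$. For $\zeta\in\mathcal Z$ and bounded Lipschitz $\eta$, put
$$\chi_{\zeta,\eta}(z,y)=\zeta''(z)\eta(y)+\zeta'(z)\eta'(y).$$
For this function, the first integral on the right of (4) is $\zeta'(a)\eta(b)+\zeta(a)\eta'(b)$. The second is the integral of $\frac{d}{dx}[\zeta'(a+x)\eta(b+x)]$ and equals $-\zeta'(a)\eta(b)$. This yields the identity on which the constructions rest:
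$$\Gamma\chi_{\zeta,\eta}(a,b)=\zeta(a)\eta'(b). \tag{5}$$

**Lemma 1.** *If $|\chi(z,y)|\le\omega(z)$, there is a function $\kappa(z)$ with $|\kappa|\le C\pi$ such that $\chi+\kappa$ is balanced and has mass zero.*

**Proof.** Let $g$ be the second marginal of $\chi p$ minus the first. Then $\int g=0$ and $|g|\le 2f_B+\omega K+\omega$. By (2), $\kappa=\sum_{n\ge0}gK^n$ satisfies $|\kappa|\le C\pi$ and $\kappa=g+\kappa K$. Integrating this equation and using $K1=F_A$ gives $\int\kappa\bar F_A=0$. Hence $\kappa P=\kappa K$ and $\kappa-\kappa P=g$, so $\chi+\kappa$ is balanced. Subtracting a bounded multiple of $\pi$ makes the mass zero. $\square$

Call a bounded function $G(a,b)$ *centered* if $EG(a,B)=EG(A,b)=0$ for all $a,b$.

**Lemma 2.** *Let $q\ge\pi/2$ be balanced with mass one. Suppose that $\Gamma q$ is a constant plus a centered function $G$, and that $|EG(\tilde A,\tilde B)|\le H^2/4$ for every candidate. Then $qp$ is the density of $(Z_0,Z_1)$ in a twin.*

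**Proof.** The constant equals the mass, which is one. Let $\pi_*$ be the common marginal of $qp$. Given $Z_{t-1}=z$, draw $(A_t,B_t)$ from the density
$$q\big(z,(z-a)^++b\big)f_A(a)f_B(b)/\pi_*(z),$$
and define $Z_t$ by (1). The chain $(Z_t)$ has invariant density $\pi_*$ and positive transition density $qp/\pi_*$. The stationary version of $(A_t,B_t,Z_t)$ is therefore ergodic. The density of $(A_t,B_t)$ is $(1+G)f_Af_B$, which gives (a).

The inequality $\log x\le2(\sqrt x-1)=x-1-(\sqrt x-1)^2$ gives
$$\ell(\tilde p)\le\iint q(\tilde p-p)-\iint q\big(\sqrt{\tilde p}-\sqrt p\big)^2\le EG(\tilde A,\tilde B)-H^2/2,$$
which proves (b). $\square$

To apply Lemma 2, we must control the inputs of a candidate by $H$. Write $\Delta_Ag=Eg(\tilde A)-Eg(A)$, define $\Delta_B$ likewise, and put
$$r_A(z)=\int|\tilde p-p|(y|z)\,dy+H,\qquad r_B(y)=\int_1^2|\tilde p-p|(y|z)\,dz+H\pi(y).$$
With $e=|\sqrt{\tilde p}-\sqrt p|$, we have $\int|\tilde p-p|\,dy\le2(\int e^2dy)^{1/2}$. Since $\pi\ge c$ on $[1,2]$,
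$$|\tilde p-p|\le e^2+2e\sqrt p,\qquad\int_1^2\!\!\int e^2\,dy\,dz\le CH^2,\qquad\int\pi r_A^2\le9H^2,\qquad\int r_B\le CH. \tag{6}$$
Fix $\zeta_0\in C_c^\infty(1,2)$ with $E\zeta_0(A)=1$. Let $\eta_0(y)=-e^{-y}/Ee^{-B}$, so that $E\eta_0'(B)=1$.

**Lemma 3.** *There is $H_0\in(0,1]$ such that, whenever $H\le H_0$, every $\zeta\in\mathcal Z$ and every bounded Lipschitz $\eta$ satisfy*
$$|\Delta_A\zeta|\le C\int(|\zeta'|+|\zeta''|)\,r_A,\qquad|\Delta_B\eta'|\le C\int(|\eta|+|\eta'|)\,r_B.$$

**Proof.** We may assume $0<H\le1$. By (5),
$$E\zeta(\tilde A)\,E\eta'(\tilde B)-E\zeta(A)\,E\eta'(B)=\iint\chi_{\zeta,\eta}(\tilde p-p). \tag{7}$$
First take $\zeta=\zeta_0$ and $\eta(y)=\min(y,1/H)$. By (6), the Cauchy–Schwarz inequality, and $EB^2<\infty$, the right side is at most $C\{(1+1/H)H^2+H\}$ in absolute value. Moreover, $P(B\ge1/H)\le CH$ and
$$P(\tilde B\ge1/H)\le\int_1^2\!\!\int_{1/H}^\infty\tilde p\,dy\,dz\le(2+EB)H+CH.$$
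Thus (7) gives $|\Delta_A\zeta_0|\le CH$, and $E\zeta_0(\tilde A)\ge1/2$ for small $H$.

For general $\eta$ and $\zeta=\zeta_0$, the left side of (7) is $E\zeta_0(\tilde A)\Delta_B\eta'+E\eta'(B)\Delta_A\zeta_0$. Since $f_B\le C\pi$, this proves the second bound. In particular, $|\Delta_B\eta_0'|\le CH$, and $E\eta_0'(\tilde B)\ge1/2$ for small $H$.

For general $\zeta$ and $\eta=\eta_0$, the left side is $E\eta_0'(\tilde B)\Delta_A\zeta+E\zeta(A)\Delta_B\eta_0'$. Since $|\zeta|\le\int|\zeta'|$, the first bound follows. $\square$

### 3.2. Sensitivity of Steady-State Performance Measures

Let $\varphi$ be a Borel function of at most polynomial growth. We begin with the regenerative solution of Poisson's equation.

Let $S_n$ be a random walk with increments distributed as $B-A$, and let $\delta=EA-EB$. If $|g(z)|\le(1+z)^N$, then
$$K^n|g|(z)\le E\big[(1+z+S_n)^N;\ z+S_n>0\big].$$
For $n\ge2(1+z)/\delta$, the event forces $S_n+n\delta\ge\max(n\delta/2,\,1+z+S_n)$. The bounds $E|S_n+n\delta|^j\le C_jn^{j/2}$ then make the right side $O(n^{-2})$. Each of the remaining terms is $O((1+z)^N)$. Hence $\sum_nK^n|g|$ has polynomial growth, and $\pi$ has all moments by (2).

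We can therefore define
$$h=\sum_{n\ge0}K^n(\varphi-\pi\varphi),\qquad \bar h(w)=Eh(w+B),\qquad k=Kh=f_A*\bar h.$$
All three have polynomial growth. The function $\bar h$ is continuous, by continuity of translation in polynomially weighted $L^1$. By (2), $\bar h(0)=0$. Thus $k=Ph$ and $h-k=\varphi-\pi\varphi$.

Put $W_z=(z-A)^+$ and
$$\Psi_\eta(z)=E\big[\{h(W_z+B)-k(z)\}\,\eta(W_z+B)\big],\qquad z\ge0.$$
Every $\chi_{\zeta,\eta}$ is bounded by a multiple of $f_B(z)$, so Lemma 1 supplies a function $\kappa$ for it. Using zero mass, balance, and $k=Ph$, we obtain
$$\iint\varphi(z)(\chi_{\zeta,\eta}+\kappa)p=\iint\{h(y)-k(z)\}\chi_{\zeta,\eta}\,p=\int(\zeta''\Psi_\eta+\zeta'\Psi_{\eta'})\,dz. \tag{8}$$

Let $\mathcal E$ be the real span of the functions $e^{-sy}$, $s>0$. Call $(\zeta,\eta)$ *admissible* if
$$\zeta\in C_c^\infty(0,\infty),\qquad\eta\in\mathcal E,\qquad E\zeta(A)=E\eta'(B)=0.$$
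By (5), admissible pairs produce centered functions. The main step is to show that they affect every performance measure. It uses two classical facts.

- **Krein's theorem** (Rosenblum and Rovnyak 1994, chapter 6). Suppose that a nonzero entire function $\Phi$ is a quotient of bounded holomorphic functions in each of the two half-planes bounded by a line. Then $\Phi$ has exponential type. The type is the larger of the two values of $\limsup_{|s|\to\infty}|s|^{-1}\log|\Phi(s)|$ along the two halves of a perpendicular line.
- **A Phragmén–Lindelöf theorem** (Boas 1954, chapter 6). An entire function of exponential type zero that is polynomially bounded on a line is a polynomial.

**Lemma 4.** *If (8) vanishes for all admissible pairs, then $\varphi$ is constant almost everywhere (a.e.).*

**Proof.** *Step 1: An integral identity.* For continuous $g$,
$$Eg(W_z)-g(0)=\int_0^zf_A(z-w)\{g(w)-g(0)\}\,dw. \tag{9}$$
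This is continuous in $z$, and it is $o(z)$ at $0$ because $f_A$ is bounded. For $\eta\in\mathcal E$,
$$\Psi_\eta(z)=Eg_1(W_z)-E\bar h(W_z)\,Eg_2(W_z),$$
where $g_1(w)=E(h\eta)(w+B)$ and $g_2(w)=E\eta(w+B)$ are continuous. So $\Psi_\eta$ is continuous and $\Psi_\eta(z)-\Psi_\eta(0)=o(z)$ at $0$. Also $\Psi_\eta(z)\to0$ at infinity, because $Ee^{-sW_z}\le e^{-sz/2}+\bar F_A(z/2)$ decays faster than any power.

Now let $E\eta'(B)=0$, and put $D(z)=\Psi_\eta(z)-\Psi_\eta(0)-\int_0^z\Psi_{\eta'}$. By hypothesis, $\int\zeta''D=0$ for every test function with $\int\zeta f_A=0$. The distribution $D''$ is therefore a multiple of $f_A$, and $D(z)=c_1z+c_2\int_0^z\bar F_A$. The behavior at infinity gives $c_1=0$, and the behavior at zero gives $c_2=-\Psi_{\eta'}(0)$.

Denote Laplace transforms by hats. We have shown that the linear functional
$$J_\eta(u)=u\hat\Psi_\eta(u)-\Psi_\eta(0)-\hat\Psi_{\eta'}(u)+\Psi_{\eta'}(0)\frac{1-\hat f_A(u)}u,\qquad u>0,$$
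vanishes whenever $\eta\in\mathcal E$ and $E\eta'(B)=0$. Consequently, there is a function $j$, not depending on $s$, such that
$$J_\eta(u)=s\hat f_B(s)\,j(u)\qquad\text{for }\eta(y)=e^{-sy}. \tag{10}$$

*Step 2: Separation of the two inputs.* Let $I_\tau g(x)=\int_0^\infty e^{-\tau w}g(x+w)\,dw$, and define
$$M(s,\tau)=E\big[e^{-sB}(\tau I_\tau h-h)(B)\big],\qquad V(u,\tau)=\int_0^\infty e^{-uz}k(z)\bar F_A(z)\,dz+E\big[e^{-uA}I_\tau k(A)\big].$$
Both are holomorphic when their arguments have positive real parts.

Take $\eta(y)=e^{-sy}$ and $\tau=s+u$. Then $\Psi_{\eta'}=-s\Psi_\eta$ and $\Psi_\eta(0)=E[e^{-sB}h(B)]$. The transform of $k(z)Ee^{-sW_z}$ is $V(u,\tau)$, so (9) gives
$$\hat\Psi_\eta(u)-\frac{\Psi_\eta(0)}u=\hat f_A(u)\Big\{E\big[e^{-sB}I_\tau h(B)\big]-\frac{\Psi_\eta(0)}u\Big\}-\hat f_B(s)V(u,\tau).$$
It follows that
$$J_\eta(u)=\tau\Big\{\hat\Psi_\eta(u)-\frac{\Psi_\eta(0)}u\Big\}+\frac su\hat f_A(u)\Psi_\eta(0)=\hat f_A(u)M(s,\tau)-\tau\hat f_B(s)V(u,\tau).$$
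Taking $s=1$ in (10) gives
$$j(u)=\hat f_A(u)M(1,u+1)/\hat f_B(1)-(u+1)V(u,u+1), \tag{11}$$
which is holomorphic for $\operatorname{Re}u>0$. With $R(u,\tau)=\tau V(u,\tau)+(\tau-u)j(u)$, equation (10) becomes
$$\hat f_A(u)\,M(s,s+u)=\hat f_B(s)\,R(u,s+u). \tag{12}$$
By analytic continuation, (12) holds for $\operatorname{Re}s>0$ and $\operatorname{Re}u>0$.

*Step 3: An entire function.* Suppose that $\hat f_B$ has a zero of order $m$ at $s_0$, with $\operatorname{Re}s_0>0$. By (12), $M(\cdot,\tau)$ vanishes to order at least $m$ at $s_0$ for every real $\tau>\operatorname{Re}s_0$ with $\hat f_A(\tau-s_0)\ne0$. These $\tau$ have accumulation points, so by analyticity the same holds for all $\tau>0$. Hence $M(\cdot,\tau)/\hat f_B$ has no poles. The symmetric argument applies to $R(\cdot,\tau)/\hat f_A$. Therefore the formulas
$$\Phi(s)=\frac{M(s,2)}{\hat f_B(s)}\quad(\operatorname{Re}s>0),\qquad\Phi(s)=\frac{R(2-s,2)}{\hat f_A(2-s)}\quad(\operatorname{Re}s<2),$$
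which agree on the overlap, define an entire function.

For $x>0$, Chebyshev's association inequality gives $E[e^{-xA}(1+A)^N]\le\hat f_A(x)E(1+A)^N$, and likewise for $B$. Also $|k|\le f_A*|\bar h|$. Hence, for $\operatorname{Re}s\ge1$, $\operatorname{Re}u\ge1$, and $\operatorname{Re}\tau\ge2$,
$$|M(s,\tau)|\le C|\tau|\hat f_B(\operatorname{Re}s),\qquad|V(u,\tau)|\le C\hat f_A(\operatorname{Re}u).$$
By (11), $|R(u,2)|\le C|u|^2\hat f_A(\operatorname{Re}u)$.

Thus $\Phi$ is a quotient of bounded holomorphic functions on each side of the line $\operatorname{Re}s=1$. On the left side, divide numerator and denominator by $(2-s)^2$ to see this. On the real axis, $\Phi$ is $O(s^2)$ at $-\infty$ and bounded at $+\infty$. By the two classical facts, $\Phi$ is a polynomial. Being bounded at $+\infty$, it is constant.

*Step 4: Conclusion.* By uniqueness of Laplace transforms and $f_B>0$, the function $2I_2h-h$ is constant a.e. It is also the derivative of $I_2h$. So $I_2h$ is affine, and $h$ is a.e. affine, say with slope $\gamma$. Then $\bar h(w)=\gamma w$ and $k'=\gamma F_A$, which give
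$$M(s,\tau)=\gamma\hat f_B(s)/\tau,\qquad\tau I_\tau k=k+\gamma/\tau-\gamma I_\tau\bar F_A.$$
Insert these in (12) with $u=1$ and $\tau=s+1$. The terms $\gamma\hat f_A(1)/\tau$ cancel, and we find that $\gamma E[e^{-A}I_\tau\bar F_A(A)]$ is an affine function of $\tau>1$. The expectation is positive and tends to zero as $\tau\to\infty$, so $\gamma=0$. Since $Eh(B)=0$, we get $h=0$ a.e. and $k=0$. Hence $\varphi=\pi\varphi$ a.e. $\square$

**Theorem 1.** *Assume Conditions A.1 and A.2. Let $\varphi_1,\dots,\varphi_m$ be Borel functions of at most polynomial growth, no nontrivial linear combination of which is constant a.e. For every sufficiently small $v\in\mathbb R^m$, there is a twin with*
$$E_*\varphi_i(Z_0)=\pi\varphi_i+v_i,\qquad i=1,\dots,m.$$
*In this twin, the density of $(Z_0,Z_1)$ lies between $(1-C|v|)\pi p$ and $(1+C|v|)\pi p$.*

**Proof.** Applying (8) to $\varphi_1,\dots,\varphi_m$ assigns a vector in $\mathbb R^m$ to each admissible pair. If $\lambda$ is orthogonal to all these vectors, Lemma 4 shows that $\sum_i\lambda_i\varphi_i$ is constant a.e., so $\lambda=0$. We can thus choose admissible pairs $(\zeta_l,\eta_l)$, $l=1,\dots,m$, whose vectors form a basis.

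Let $\alpha_l=O(|v|)$ be the coordinates of $v$ in this basis, take $\kappa_l$ from Lemma 1, and put
$$q=\pi+\sum_l\alpha_l(\chi_{\zeta_l,\eta_l}+\kappa_l).$$
Then $q$ is balanced, has mass one, satisfies $|q-\pi|\le C|v|\pi$, and gives the required expectations.

By (5), $\Gamma q$ is a constant plus the centered function $G=\sum_l\alpha_l\zeta_l(a)\eta_l'(b)$. For $H\le H_0$, Lemma 3 and (6) give
$$|EG(\tilde A,\tilde B)|=\Big|\sum_l\alpha_l\,\Delta_A\zeta_l\,\Delta_B\eta_l'\Big|\le C|v|H^2,$$
because $|\zeta_l'|+|\zeta_l''|\le C\pi$. For $H>H_0$, the same bound follows from $|G|\le C|v|$. Lemma 2 applies when $|v|$ is small. $\square$

For twins, the two kinds of fitting make the same error. A modification makes output fitting strictly worse.

**Corollary 1.** *Under Conditions A.1 and A.2, there is a true queue for which input fitting gives exactly the true mean system time, whereas output fitting over all candidates returns the reference model and overestimates that mean.*

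**Proof.** Let $m_0$ be the reference mean. Take the twin constructed in Theorem 1 with mean $m_0-v$, where $v>0$ is small. Replace $A_t$ by $A_t+x\mathbf 1\{A_t\ge Z_{t-1}\}$ with $x\in[0,1]$. This lengthens idle periods only, so the system times and the output fit do not change.

Let $m(x)$ be the mean predicted by input fitting. Spitzer's formula (Asmussen 2003) gives $m(x)=EB+\sum_{n\ge1}n^{-1}E\,S_n(x)^+$, where $S_n(x)$ is the random walk of the fitted model. The terms are continuous and nonincreasing in $x$, so $m$ is continuous, with $m(0)=m_0$.

Because $q\ge\pi/2$, an interarrival time equal to $a$ is lengthened with probability at least $\frac12\int_0^a\pi$. The term $n=1$ therefore gives $m(1)\le m_0-c$, with $c>0$ independent of $v$. For $v<c$, some $x$ has $m(x)=m_0-v$. $\square$

### 3.3. Unbounded Prediction Errors

Theorem 1 is local. We now let the queue remain for long stretches at a high level, and we cancel the effect on the likelihood by a correction whose size does not depend on that level.

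**Theorem 2.** *Assume Conditions A.1 and A.2. There is $\varepsilon>0$ such that, for every probability sequence $(c_n)_{n\ge5}$, some twin satisfies*
$$P_*(n\le Z_0\le n+1)\ge\varepsilon c_n\qquad\text{for all }n\ge5.$$
*In particular, for every $x$ some twin has $P_*(Z_0>x)\ge\varepsilon$, and some twin has $E_*Z_0=\infty$.*

**Proof.** All constants in this proof are independent of $n$.

*Step 1: A stationary block at level $n$.* Fix a probability density $\beta\in C_c^\infty(0,1)$. By (3) and $p\le C$, the function $N(z)=\int\beta(y-n)p(y|z)\,dy$ lies in $[c,C]$ on $[n,n+1]$. The transition density $\beta(y-n)p(y|z)/N(z)$ on this interval thus lies between $c\beta(y-n)$ and $C$. By Doeblin's condition, it has an invariant density, which we write as $w(z-n)N(z)$. Here $0\le w\le C$, and $w$ vanishes outside $[0,1]$. Put
$$q_n(z,y)=w(z-n)\beta(y-n),\qquad q_n^\flat(z,y)=w(z-3)\beta(y-3).$$
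Then $q_n$ is balanced with mass one. Let $D=\Gamma(q_n-q_n^\flat)$, that is,
$$D(a,b)=\int_0^1w(x)\big\{\beta\big(b-(a-x)\wedge n\big)-\beta\big(b-(a-x)\wedge3\big)\big\}dx.$$
This function vanishes for $a\le3$ and does not depend on $a$ for $a\ge n+1$. Also $|D|\le C$ and $\int|D(a,b)|\,db\le C$.

For a finite signed measure $\mu$, put $\zeta_\mu(a)=\int D(a,b)\mu(db)$ and $g(x)=\int\beta(b-x)\mu(db)$. Then
$$\zeta_\mu'=w*(g'\mathbf 1_{(3,n)}),\qquad\zeta_\mu''(a)=w(a-3)g'(3)-w(a-n)g'(n)+w*(g''\mathbf 1_{(3,n)})(a).$$
Hence $\zeta_\mu\in\mathcal Z$ and
$$|\zeta_\mu'(a)|+|\zeta_\mu''(a)|\le C\,\mathbf 1\{a\ge3\}\sup_{a-1\le x\le a}\big(|g'(x)|+|g''(x)|\big). \tag{13}$$

*Step 2: Centering.* Put
$$\zeta(a)=ED(a,B),\qquad\eta(b)=\int_0^bED(A,x)\,dx,\qquad\bar D=ED(A,B).$$
Then $|\zeta|+|\eta|+|\eta'|\le C$. By (13) and (3),
$$|\zeta'(a)|+|\zeta''(a)|\le C\,\mathbf 1\{a\ge3\}P(|B-a|\le1)\le C(f_BK)(a). \tag{14}$$
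Define
$$\chi_n=-q_n^\flat-\chi_{\zeta,\eta_0}-\chi_{\zeta_0,\eta}+\bar D\chi_{\zeta_0,\eta_0}.$$
By (14) and $f_B\ge c$ on $[1,4]$, we have $|\chi_n|\le C\omega(z)$. Lemma 1 gives $\kappa_n$ such that $\chi_n+\kappa_n$ is balanced, has mass zero, and is bounded by $C\pi$. By (5),
$$G_n:=\Gamma(q_n+\chi_n)=D(a,b)-\zeta(a)\eta_0'(b)-\zeta_0(a)\eta'(b)+\bar D\zeta_0(a)\eta_0'(b).$$
This function is bounded by $C$. It is centered because $E\zeta(A)=E\eta'(B)=\bar D$ and $E\zeta_0(A)=E\eta_0'(B)=1$.

*Step 3: The quadratic bound.* We claim that $|EG_n(\tilde A,\tilde B)|\le CH^2$. Since $G_n$ is bounded, we may assume $H\le H_0$. Let $\mu$ be the law of $\tilde B$ minus the law of $B$. Centering gives
$$EG_n(\tilde A,\tilde B)=\Delta_A\zeta_\mu-\Delta_A\zeta\,\Delta_B\eta_0'-\Delta_A\zeta_0\,\Delta_B\eta'+\bar D\,\Delta_A\zeta_0\,\Delta_B\eta_0'.$$
The last three terms are $O(H^2)$ by Lemma 3, (2), (6), and (14).

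For the first term, bound $g'$ and $g''$ in (13) by applying Lemma 3 to translates of $\beta$ and $\beta'$. A second application of Lemma 3 gives
$$|\Delta_A\zeta_\mu|\le C\int_3^\infty r_A(a)\int_{a-1}^{a+1}r_B(y)\,dy\,da.$$
For $a\ge3$, the relations $\pi=\pi P$, $\pi\ge c$ on $[1,2]$, and (3) imply
$$\int_1^2\!\!\int_{a-1}^{a+1}p\,dy\,dz\le C\int_{a-1}^{a+1}\pi\le C\pi(a).$$
Put $\nu(a)=\int_1^2\int_{a-1}^{a+1}e^2\,dy\,dz$ for $a\ge3$. By (6), $\int\nu\le CH^2$ and
$$\int_{a-1}^{a+1}r_B\le C\big\{\nu(a)+\sqrt{\nu(a)\pi(a)}+H\pi(a)\big\}.$$
Using $r_A\le3$, the Cauchy–Schwarz inequality, and (6), we conclude that
$$|\Delta_A\zeta_\mu|\le C\Big\{\int\nu+\Big(\int\nu\int\pi r_A^2\Big)^{1/2}+H\int\pi r_A\Big\}\le CH^2.$$

*Step 4: Mixing the levels.* Put
$$q=(1-\varepsilon)\pi+\varepsilon\sum_nc_n(q_n+\chi_n+\kappa_n).$$
This function is balanced with mass one, and $\Gamma q$ is a constant plus $\varepsilon\sum_nc_nG_n$. For small $\varepsilon$, chosen independently of $(c_n)$, we have $q\ge\pi/2+\varepsilon\sum_nc_nq_n$, and Step 3 allows us to apply Lemma 2. The lower bound on $q$ gives the stated probabilities. For the last two claims, take $(c_n)$ to be a point mass, or proportional to $n^{-2}$. $\square$

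**Remark 2.** These twins are distinguishable from the reference model, since a histogram of the system times eventually reveals the discrepancy. The theorems say that maximizing the likelihood over GI/GI/1 models does not respond to it. No improvement in the simulation or optimization algorithm can change this.

### 3.4. Models with Dependent Input Pairs

Now let the model's pairs $(A_t,B_t)$ be independent across customers, with an arbitrary joint density $f$ on $(0,\infty)^2$. The system times still form a Markov chain, with transition density
$$p_f(y|z)=\int f\big(a,y-(z-a)^+\big)\,da.$$
Conditions A.1 and A.2 are not needed in this subsection.

**Theorem 3.** *Suppose that $(Z_0,Z_1)$ has a joint density in the true queue. Let $f$ be an everywhere positive joint density such that*
$$E_*\log\{p_{\tilde f}(Z_1|Z_0)/p_f(Z_1|Z_0)\}\le0$$
*for every joint density $\tilde f$ for which the expectation exists. Then $p_f$ is the true conditional density of $Z_1$ given $Z_0$, and the true law of $Z_0$ is the unique stationary law of the fitted model.*

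**Proof.** Since $p_f>0$, the true joint density can be written as $qp_f$ with $q\ge0$. We use the directional derivative argument for mixture likelihoods (Lindsay 1983). Apply the hypothesis to $(1-\epsilon)f+\epsilon\tilde f$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Monotone convergence gives
$$\iint\tilde f\,\Gamma q=\iint qp_{\tilde f}\le1.$$
As $\tilde f$ is arbitrary, $\Gamma q\le1$ a.e. Since $\iint f\,\Gamma q=1$ and $f>0$, we get $\Gamma q=1$ a.e.

Denote the two integrals on the right of (4) by $U_1$ and $U_2$. Both are bounded a.e., so $q$ is locally integrable. In the sense of distributions, $\partial_aU_1=q$ and $(\partial_a+\partial_b)U_2=-q$. Applying $\partial_a(\partial_a+\partial_b)$ to $U_1+U_2=1$ gives $\partial_bq=0$.

Thus $q(z,y)$ depends only on $z$, which is the first claim. The law of $Z_0$ is then invariant for $p_f$, and it is the only invariant law because $p_f>0$. $\square$

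**Remark 3.** Positivity of the maximizer is a real restriction, but it holds along every smooth, compactly supported perturbation of the transition law. Let the reference model satisfy Condition A.1, and let $\Lambda\in C_c^2((0,\infty)^2)$. For small $\epsilon$,
$$f=f_Af_B-\epsilon\,\partial_a(\partial_a+\partial_b)\Lambda$$
is a positive density. Given $Z_0=z$, the event $\{Z_1\le y\}$ is $\{B_1\le y,\ B_1-A_1\le y-z\}$. Integrating in the coordinates $(b-a,b)$ shows that its probability changes by exactly $\epsilon\Lambda(z,y)$. By Jensen's inequality, $f$ is a maximizer for every true queue with this conditional law, whether or not its output is Markov.

## 4. Applications

### 4.1. The Lognormal Model

The queueing experiment of Peng et al. (2020) uses $A=e^{1+X_2}$ and $B=e^{\theta+X_1}$, with $X_1,X_2$ independent standard normal variables. At $\theta=0$, the load is $1/e$ and Conditions A.1 and A.2 hold. By Theorem 2, some queue with exactly these marginals has an infinite mean system time, while its limiting output likelihood is uniquely maximized at $\theta=0$. Freeing the other three lognormal parameters leaves the fit unchanged, and so does fitting both distributions nonparametrically.

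### 4.2. Fitting M/M/1 to M/D/1

For a small family, output fitting can fail badly even when the true inputs are independent.

**Proposition 1.** *Let the true queue be M/D/1 with unit service times and arrival rate $\rho\le0.1$. Fit both rates of an M/M/1 model to its system times. The limiting likelihood has a maximizer, and every maximizer predicts a finite mean system time of at least $(\rho/4)e^{2/\rho}$.*

**Proof.** For arrival rate $\lambda$ and service rate $\mu$, put $\sigma=\lambda+\mu$ and $x=\lambda/\sigma$. Direct integration gives
$$\tilde p(y|z)=\sigma(1-x)\,e^{-\lambda(z-y)^+-\mu(y-z)^+}\big\{x+(1-x)e^{-\sigma(y\wedge z)}\big\}.$$
In the true queue, $m=Z_0\wedge Z_1\ge1$. By stationarity,
$$d:=E_*(Z_0-Z_1)^+=E_*(Z_1-Z_0)^+=1-(1-e^{-\rho})/\rho.$$
Thus $d\le0.0484$ and $d\le(\rho/2)(1-0.3\rho)$. With $Y=x+(1-x)e^{-\sigma m}$, the limiting log-likelihood is
$$\log\sigma+\log(1-x)-\sigma d+E_*\log Y.$$
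At $(\sigma,x)=(1/d,1/2)$, this is at least $-\log(4ed)$. Since $Y\le1$, the maximum over $\sigma>0$ and $0\le x<1$ is attained, and every maximizer has $\sigma\ge1/(4ed)\ge1.9$. The $x$-derivative at $x=0$ is then $E_*e^{\sigma m}-2>0$, so every maximizer is interior.

The equation for $x$ is $E_*[1/Y]=2$. Since $x<Y\le x+e^{-\sigma}$, it gives $0<1-2x\le2e^{-\sigma}$, and hence $x>1/3$. The equation for $\sigma$ gives
$$1=\sigma d+\sigma E_*\big[(1-x)me^{-\sigma m}/Y\big]\le\sigma d+2\sigma e^{-\sigma}.$$
Therefore $\sigma d\ge0.43$ and $\sigma\ge0.86/\rho\ge8.6$. If $\sigma<2/\rho$, the same inequality would give $2\sigma e^{-\sigma}>0.3\rho\ge0.25/\sigma$, which is false for $\sigma\ge8.6$. So $\sigma\ge2/\rho$, and the predicted mean is
$$\frac1{\mu-\lambda}=\frac1{\sigma(1-2x)}\ge\frac{e^\sigma}{2\sigma}\ge\frac\rho4e^{2/\rho}.\qquad\square$$

**Table 1.** Steady-state mean system time at $\rho=0.1$

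| True M/D/1 queue | M/M/1 with the true input rates | M/M/1 by output fitting |
|---|---|---|
| 1.056 | 1.111 | more than $10^7$ |

### 4.3. Waiting-Time Data

Theorem 1 depends on what is observed. Suppose that the data are the waiting times $W_t=Z_t-B_t$, with finite mean and $\alpha=P_*(W_t>0)\in(0,1)$.

From state $w$, the M/M/1 waiting-time chain has an atom $(1-x)e^{-\lambda w}$ at zero and density $\sigma x(1-x)e^{-\mu(w'-w)^+-\lambda(w-w')^+}$ at $w'>0$. With $d=E_*(W_1-W_0)^+$, the limiting log-likelihood is
$$\alpha\log\sigma-\sigma d+\alpha\log x+\log(1-x).$$
Its maximizer has $\lambda/\mu=x/(1-x)=\alpha$. The fitted model thus reproduces the probability of delay exactly, whatever the dependence in the true queue. Theorem 1 shows that system-time data protect no polynomially bounded, nonconstant function of the system time in this way.

## 5. Conclusions

Suppose that a GI/GI/1 family contains one model satisfying Conditions A.1 and A.2. Fitting that family to system times by maximum likelihood then protects no nonconstant, polynomially bounded steady-state measure against dependent inputs. The fit may correct none of the error made by input fitting, and that error may be infinite. Dependence between a customer's interarrival and service times is an enlargement that does help: a positive maximizer over all joint densities is exact in steady state.

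These results concern the limiting likelihood and the steady state, so they are consistent with the transient improvement reported by Peng et al. (2020). In our twins, both inputs are modulated by the preceding system time. We do not know whether Theorems 1 and 2 remain true when the service times must be independent of one another and of the arrivals. It would also be useful to quantify Theorem 3 when the maximizer vanishes on part of the quadrant.
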